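# Interaction Field Matching by Domination: A Short Proof of the Transfer Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Interaction Field Matching (IFM) moves samples between two charged plates along field lines, with random choices at the plates. Its main theorem says that this motion carries the source distribution to the target. The original proof counts samples in infinitesimal tubes and traces each tube through all of its plate crossings. In this paper, we prove the theorem from upper bounds alone. A short induction shows that a particle never uses more flux than the field provides. Its final law is therefore at most the target, and a probability law that is at most the target equals it. Backward-oriented lines and repeated crossings need no separate treatment. The same bound shows that the particle does stop when the flux vanishes at infinity, a condition that the original proof also uses and that cannot be omitted.

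## 1 Introduction

Field-based generative models treat data as charges and sample by following field lines. Poisson Flow Generative Models (Xu et al., 2022, PFGM) do this for noise-to-data generation, and Electrostatic Field Matching (Kolesov et al., 2025, EFM) for data-to-data transfer. Interaction Field Matching (Manukhov et al., 2025, IFM) replaces the Coulomb field by a general superposition of pairwise fields.

IFM rests on a transfer theorem (Manukhov et al., 2025, Theorem 3.3). Its difficulty is that a particle may leave the source on either side and cross both plates many times, stopping at random. An exact count of the particles at a target point must account for all of these histories.

We avoid the exact count used in earlier arguments (§2.3). Our **main contributions** are:

1. **Proof.** We prove the transfer theorem for general interaction fields, arbitrary transport plans and the original stochastic map (§3). Besides elementary calculus, the proof uses only Liouville's determinant formula, continuous dependence for ODEs and Fatou's lemma.
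2. **Termination.** We show that every bounded trajectory stops, almost surely, and that vanishing flux at infinity excludes unbounded ones (§3.3). An example shows that the map may be undefined without a condition at infinity (§4.2).

## 2 Background and Related Works

We recall interaction fields in §2.1 and the stochastic map in §2.2. Earlier proofs are discussed in §2.3.

### 2.1 Interaction fields

Write points of $\mathbb R^{D+1}$ as $\widetilde{\mathbf x}=(\mathbf x,z)$. Let $\Pi$ be the union of the plates $z=0$ and $z=L$, and let $\Omega=\mathbb R^{D+1}\setminus\Pi$. Compactly supported probability densities $\mathbb P$ and $\mathbb Q$ lie on the first and second plate, respectively. We regard each as a function on $\Pi$ that vanishes on the other plate.

A quark at $(\mathbf x_q,0)$ and an antiquark at $(\mathbf x_{\bar q},L)$ produce a field $\mathbf E_{q\bar q}$. Manukhov et al. (2025, §3.2) require three properties.

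**1. Endpoints.** The lines of $\mathbf E_{q\bar q}$ run from the quark to the antiquark.

**2. Flux conservation.** The flux is constant along each stream tube, and the total flux is the same for all pairs. We normalize it to $1$.

**3. Superposition.** The total field is $\mathbf E=\int\mathbf E_{q\bar q}\,d\pi$, where $\pi$ is a transport plan between $\mathbb P$ and $\mathbb Q$.

By Properties 1–2, the pair field has a unit source at the quark, a unit sink at the antiquark, and no divergence elsewhere. We use these two properties only in the standard weak form of this statement:

$$
\int \mathbf E_{q\bar q}\cdot\nabla f\,d\widetilde{\mathbf x}=f(\mathbf x_{\bar q},L)-f(\mathbf x_q,0),\qquad f\in C_c^\infty(\mathbb R^{D+1}).\tag{1}
$$

### 2.2 The stochastic map $T$

Let $E_z^+$ and $E_z^-$ be the limits of $E_z$ at a plate from above and from below. The map $T$ of Manukhov et al. (2025, Appendix A.2) moves a particle as follows.

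**Start.** The particle leaves $(\mathbf x_q,0)$ upward with probability $\mu$ and downward otherwise. Here $\mu=0$ if $E_z^+<0$, $\mu=1$ if $E_z^->0$, and $\mu=E_z^+/(E_z^++|E_z^-|)$ in the remaining case.

**Motion.** It follows $d\widetilde{\mathbf x}/dt=\mathbf E(\widetilde{\mathbf x})$, launched at distance $\varepsilon\to0^+$ from the plate, until it meets $\Pi$.

**Arrival.** Let $E_z^{\rm before}$ and $E_z^{\rm after}$ be the limits on the side of arrival and on the other side. The particle stops with probability $\nu$ and otherwise continues on the other side. Here $\nu=1$ if the two limits have opposite signs, and otherwise $\nu=\max\{0,\,1-|E_z^{\rm after}|/|E_z^{\rm before}|\}$.

The stopping point is $T(\mathbf x_q)$. We call the start and each arrival a *decision*.

### 2.3 Limitations of existing proofs

**1. Counting in tubes.** The original proof (Manukhov et al., 2025, Appendices A.1 and A.3) uses five lemmas and a corollary. It converts sample counts into fluxes by the law of large numbers, with separate lemmas for different sign patterns. It then traces tubes back from the target and telescopes over their crossings. The finiteness of the number of crossings is taken for granted.

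**2. Reduction to flow matching.** Shlenskii et al. (2026) show that *forward-only* IFM has the same dynamics as conditional flow matching. This reduces that subclass to the continuity equation. They also show that general IFM, and already EFM, lies outside this correspondence.

**3. Flux balance on basins.** Lee et al. (2026) prove transfer theorems for autonomous flows by balancing source and sink on the basin of a target set. Their target has codimension at least two and absorbs each line that reaches it. They point out that in codimension one, which is the setting of IFM, lines can pass through the target.

## 3 Transfer by Domination

We explain the idea in §3.1, state two lemmas in §3.2, and state the main theorem in §3.3. Appendix A contains the complete proofs.

### 3.1 Motivation: flows in networks

Given a unit flow on a network, let a walker choose each outgoing edge with probability proportional to its flow. Induction on the number of steps shows that the expected use of an edge is at most its flow. This argument is classical; see Lyons & Peres (2016, §3.1) for acyclic flows. Occupation measures also determine the terminal law in Kill Matching (2026), a generative model on graphs.

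Our observation is that $T$ is such a walk, with plate points as vertices and field lines as edges. To handle a continuum of edges, we prove a one-sided form of the classical formula for integration along characteristics (see Arlotti et al., 2009). Excluding trapped lines by volume and escaping lines by flux is also familiar; compare Lee et al. (2026).

### 3.2 Properties of the plates and the field lines

A *side* is a pair $s=(u,\pm)$ with $u\in\Pi$. The set $S$ of sides consists of four copies of $\mathbb R^D$, with Lebesgue measure $ds$. For $0<\varepsilon<L/2$, put

$$
s_\varepsilon=u\pm\varepsilon\mathbf e_z,\qquad a^\varepsilon(s)=\pm E_z(s_\varepsilon).
$$

Thus $a^\varepsilon$ is the component of the field pointing away from the plate. Let $\Omega_\varepsilon$ be the set of points at distance more than $\varepsilon$ from $\Pi$. If $a^\varepsilon(s)>0$, let $X^\varepsilon_t(s)$, $0<t<\tau^\varepsilon(s)$, be the line launched at $s_\varepsilon$, followed for as long as it stays in $\Omega_\varepsilon$.

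**Regularity.** The definition of $T$ presupposes an integral, an ODE, one-sided limits and a launch limit. The original paper leaves their meaning implicit. Throughout, we understand them as follows.

- **(R1) The field and its lines.** The function $\int\|\mathbf E_{q\bar q}\|\,d\pi$ is locally integrable on $\mathbb R^{D+1}$. In $\Omega$, the field $\mathbf E$ is continuous and its ODE has unique solutions.
- **(R2) One-sided limits.** As $\varepsilon\to0$, we have $a^\varepsilon\to a$ almost everywhere and in $L^1_{\rm loc}(S)$. Thus $a(u,\pm)=\pm E_z^\pm(u)$.
- **(R3) Launch limit.** For almost every $s=(u,\pm)$ with $a(s)>0$, the launched lines converge to a maximal field line $X_t(s)$, $0<t<\tau(s)$, in $\Omega$ that issues from $u$. That is, each $t<\tau(s)$ satisfies $t<\tau^\varepsilon(s)$ for small $\varepsilon$, and $X^\varepsilon_t(s)\to X_t(s)$.

In (R3), staying in $\Omega_\varepsilon$ says that the launched lines do leave the plate. This is automatic for lines that converge uniformly on $[0,t]$ when $E_z$ is continuous up to the side $s$. Indeed, they first move away from the plate because $a(s)>0$, and then remain near a compact subset of $\Omega$. In particular, (R2) and (R3) hold if $\mathbf E$ is locally Lipschitz up to the boundary in each component of $\Omega$. None of these conditions says that a line returns to a plate or that the particle stops.

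Put $a_{\rm out}=\max\{a,0\}$ and $a_{\rm in}=\max\{-a,0\}$. The first lemma merges $\mu$ and $\nu$ into one rule.

**Lemma 3.1 (On the plates).** *For almost every $u\in\Pi$,*

$$
m(u):=\mathbb P(u)+\sum_\pm a_{\rm in}(u,\pm)=\mathbb Q(u)+\sum_\pm a_{\rm out}(u,\pm).\tag{2}
$$

*At such a point, a particle that starts with $\mathbb P(u)>0$, or arrives through a side with $a<0$,*

$$
\text{stops with probability }\frac{\mathbb Q(u)}{m(u)},\qquad\text{leaves through }s=(u,\pm)\text{ with probability }\frac{a_{\rm out}(s)}{m(u)}.\tag{3}
$$

If $X_t(s)$ converges to a point of $\Pi$ as $t\uparrow\tau(s)$, let $\varphi(s)\in S$ be its side of arrival. Otherwise $\varphi(s)$ is undefined, and the pushforward $\varphi_\#$ discards $s$. The maps $X$, $\tau$ and $\varphi$ are measurable, being obtained by limits from the flow of $\mathbf E$.

**Lemma 3.2 (On the lines).**

*(a) Time is at most volume: for every lower semicontinuous $g:\Omega\to[0,\infty)$,*

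$$
\int_S a_{\rm out}(s)\int_0^{\tau(s)}g(X_t(s))\,dt\,ds\le\int_\Omega g .
$$

*(b) Arrivals are at most the inflow: $\varphi_\#(a_{\rm out}\,ds)\le a_{\rm in}\,ds$.*

### 3.3 Main theorem

Let $\mathbf n=\widetilde{\mathbf x}/\|\widetilde{\mathbf x}\|$. We say that *the flux vanishes at infinity* if

$$
\Phi(R):=\int_{\|\widetilde{\mathbf x}\|=R}|\mathbf E\cdot\mathbf n|\,dS\longrightarrow0\qquad(R\to\infty).\tag{4}
$$

**Theorem 3.3 (Interaction Field Matching).** *Let $\mathbb P,\mathbb Q$ be compactly supported probability densities and $\pi$ any transport plan between them. Let $\mathbf E$ satisfy Properties 1–3, with the conventions (R1)–(R3). Start the particle at $\mathbf x_q\sim\mathbb P$.*

*(a) For every Borel set $A\subset\Pi$, the probability of stopping in $A$ is at most $\int_A\mathbb Q$. Hence, whenever $T(\mathbf x_q)$ is defined almost surely,*

$$
T(\mathbf x_q)\sim\mathbb Q .
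$$

*(b) Almost surely, the particle stops or its path is unbounded. Under (4) it stops almost surely, so $T(\mathbf x_q)$ is defined and has law $\mathbb Q$.*

Part (a) gives the original theorem, whose statement takes $T$ to be a map from $\operatorname{supp}\mathbb P$ to $\operatorname{supp}\mathbb Q$. It needs no condition at infinity. Part (b) proves that the procedure does define such a map. For that purpose the original paper also uses the vanishing of the flux through distant surfaces, which it infers from Property 1 in the proof of its Lemma A.3. That inference fails in general (§4.2), so we state (4) explicitly.

## 4 Illustrations

We check condition (4) for the standard fields (§4.1) and show that it cannot be omitted from part (b) (§4.2). The proof of Theorem 3.3 does not depend on this section.

### 4.1 Coulomb fields and strings

**Coulomb field.** The total charge is zero and has compact support, so $\|\mathbf E\|=O(R^{-D-1})$ on the sphere of radius $R$. Hence $\Phi(R)=O(1/R)$.

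**Strings.** The realization proposed for IFM is modeled on a string with Gaussian cross-section. Let $\gamma$ be the standard Gaussian density on $\mathbb R^D$. Take a center $\mathbf c(z)$ running from $\mathbf x_q$ to $\mathbf x_{\bar q}$, and a width $\sigma(z)$ that is positive on $(0,L)$ and vanishes at both ends. The string field is zero outside the slab $0<z<L$, and inside it equals

$$
\sigma^{-D}\gamma(\xi)\,(\mathbf c'+\sigma'\xi,\;1),\qquad \xi=\frac{\mathbf x-\mathbf c(z)}{\sigma(z)}.\tag{5}
$$

Its lines are the curves $\xi=\text{const}$, and they carry the flux $\gamma(\xi)\,d\xi$. If $\mathbf c'$ and $\sigma'$ are bounded uniformly over the pairs, then (5) has Gaussian decay as $\|\mathbf x\|\to\infty$, uniformly in $z$ and in the pair. So (4) holds for every plan.

### 4.2 A superposition whose lines escape

Take $D=2$, $L=3$, smooth $\mathbb P,\mathbb Q$ and the independent plan. Let $\mathbb P$ give mass $1/2$ to each of two disjoint closed discs. Set $\kappa=1$ for quarks in one disc and $\kappa=-1$ for quarks in the other.

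In (5), choose a smooth $\sigma$ equal to $1$ on $[1,2]$. Put $\mathbf c=(1-\sigma)\mathbf x_q$ for $z\le2$ and $\mathbf c=(1-\sigma)\mathbf x_{\bar q}$ for $z\ge1$. In the layer $1\le z\le2$, every string field then equals $(0,0,\gamma(\mathbf x))$. Add to it the divergence-free field

$$
w(z)\,(1-\kappa x_2,\;\kappa x_1,\;0),
$$

where $w\ge0$ is smooth, is supported in $(1,2)$, and has integral $1$.

The added field rotates $\mathbf x$ about $(0,\kappa)$. Since $\gamma$ has a positive minimum on each circle, every line still crosses the layer and joins the quark to the antiquark. The total flux is unchanged, so Properties 1–2 hold.

The superposition is smooth up to the plates from each side. To see this near $z=0$, change the integration variable from $\mathbf x_q$ to $\xi$; near $z=3$, do the same with $\mathbf x_{\bar q}$. Thus (R1)–(R3) hold as well.

In the layer, however, $\mathbf E=(w(z),0,\gamma(\mathbf x))$. Along its lines, $x_2$ is constant and $\gamma(\mathbf x)\,dx_1=w(z)\,dz$. A line crossing the layer would give

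$$
1=\int w\,dz\le\int_{\mathbb R}\gamma(x_1,x_2)\,dx_1\le(2\pi)^{-1/2},
$$

which is false. No particle reaches the target, and $T$ is undefined.

## 5 Discussion

The rules $\mu$ and $\nu$ are a single proportional splitting rule, and that rule preserves the bound "traffic is at most flux". Because only an upper bound is needed, the proof never has to show that tubes cover the target, and it can pass to limits by Fatou's lemma. Equality is recovered once, at the end, from total mass. The bound also gives cost estimates: the expected number of lines followed is at most $\int_S a_{\rm out}$, and the expected path length is at most $\int_\Omega\|\mathbf E\|$.

## A Transfer by Domination: proofs

### A.1 Properties of the plates

*Proof of Lemma 3.1.* Integrating (1) against $\pi$, which (R1) permits, gives

$$
\int\mathbf E\cdot\nabla f=\int_\Pi f\,(\mathbb Q-\mathbb P).
$$

In particular, $\operatorname{div}\mathbf E=0$ weakly in $\Omega$. Take $f=h(\mathbf x)\,\theta((z-z_0)/\varepsilon)$, where $z_0\in\{0,L\}$ and $h,\theta$ are test functions with $\theta(0)=1$. As $\varepsilon\to0$, the horizontal part of the left side vanishes by local integrability. The vertical part tends to $-\int h\,(E_z^+-E_z^-)$ by (R2). Hence $a(u,+)+a(u,-)=\mathbb P(u)-\mathbb Q(u)$ almost everywhere, which is (2).

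At the start, $\mathbb Q(u)=0$, and the three cases defining $\mu$ all read $\mu=a_{\rm out}(u,+)/\sum_\pm a_{\rm out}(u,\pm)$. This is (3).

At an arrival, let $a=-b<0$ on the side of arrival and $a=c$ on the other side. Then $c-b=\mathbb P-\mathbb Q$ and $\mathbb P\,\mathbb Q=0$, so $\mathbb Q=\max\{b-c,0\}$.

- If $c<0$, then $m=\mathbb Q$ and $\nu=1$.
- If $c\ge0$, then $m=\max\{b,c\}$ and $\nu=\max\{0,1-c/b\}$.

In both cases $\nu=\mathbb Q/m$. The remaining probability goes to the other side, as in (3). ∎

### A.2 Properties of the field lines

*Proof of Lemma 3.2.* **(a)** Fix $\varepsilon$, and suppose first that $\mathbf E$ is smooth and divergence-free near $\overline{\Omega_\varepsilon}$. Consider the map $(s,t)\mapsto X_t^\varepsilon(s)$ on the open set $\{a^\varepsilon(s)>0,\ 0<t<\tau^\varepsilon(s)\}$. It is injective, because following a line backward to its first exit from $\Omega_\varepsilon$ recovers $s$ and $t$.

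Its Jacobian matrix solves $\dot J=(\nabla\mathbf E)J$, and $\nabla\mathbf E$ has trace zero. By Liouville's formula, $|\det J|$ keeps its initial value $a^\varepsilon(s)$. A change of variables gives

$$
\int_{\{a^\varepsilon>0\}}a^\varepsilon(s)\int_0^{\tau^\varepsilon(s)}g(X_t^\varepsilon(s))\,dt\,ds\le\int_\Omega g.\tag{6}
$$

If $\mathbf E$ is only continuous, apply (6) to its mollifications, which are divergence-free near $\overline{\Omega_\varepsilon}$. We use continuous dependence (Hartman, 1964, Chapter II, Theorem 3.2): if continuous fields converge locally uniformly, and the limit field has a unique solution on $[0,t]$ from a given point, then the approximating solutions from that point eventually exist on $[0,t]$ and converge to it uniformly.

For $a^\varepsilon(s)>0$ and $t<\tau^\varepsilon(s)$, the mollified lines therefore eventually lie in $\Omega_\varepsilon$ throughout $(0,t]$. Near time $0$ this follows from $a^\varepsilon(s)>0$, and afterwards from compactness. Fatou's lemma gives (6) for $\mathbf E$ itself.

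Now let $\varepsilon\to0$ in (6). By (R2), (R3) and Fatou's lemma, we obtain (a).

**(b)** We treat the upper face $F$ of the plate $z=0$; the other three faces are handled in the same way. For a continuous, compactly supported $f\ge0$ on $\mathbb R^{D+1}$, put

$$
g_\varepsilon=\varepsilon^{-1}f\,\max\{-E_z,0\}\,\mathbf 1_{\{0<z<\varepsilon\}}.
$$

For small $\varepsilon$, a line with $\varphi(s)\in F$ makes a final descent from height $\varepsilon$ to height $0$. Along this descent, $\int\max\{-E_z,0\}\,dt\ge\varepsilon$. The descent shrinks to the endpoint as $\varepsilon\to0$, so

$$
\liminf_{\varepsilon\to0}\int_0^{\tau(s)} g_\varepsilon(X_t(s))\,dt\ge f(\varphi(s)).
$$

Fatou's lemma, part (a) and (R2) give

$$
\int_{\varphi^{-1}(F)}f(\varphi(s))\,a_{\rm out}(s)\,ds\le\liminf_{\varepsilon\to0}\int_\Omega g_\varepsilon=\int_F f\,a_{\rm in}\,ds .
$$

Since $f$ is arbitrary, (b) follows. ∎

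### A.3 Main theorem proof

*Proof of Theorem 3.3.* **(a)** For $B\subset S$, let $\alpha_n(B)$ be the expected number of departures through $B$ among the first $n$ decisions. We show by induction that

$$
\alpha_n\le a_{\rm out}\,ds .
$$

This holds for $\alpha_0=0$. Suppose it holds for $n$. By (R3), the lines following these departures are almost surely defined. By Lemma 3.2(b), their expected arrivals satisfy $\varphi_\#\alpha_n\le a_{\rm in}\,ds$. In particular, these arrivals almost surely avoid any given null set and use sides with $a<0$, so rule (3) applies to them.

The first $n+1$ decisions occur at the start and at these arrivals. Their expected number therefore has a density on $\Pi$ of at most $\mathbb P+\sum_\pm a_{\rm in}=m$. Multiplying by the probabilities in (3) gives

$$
\alpha_{n+1}\le a_{\rm out}\,ds,\qquad \Pr(\text{stop in }A\text{ within }n+1\text{ decisions})\le\int_A\mathbb Q .
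$$

This completes the induction, and $n\to\infty$ gives the stated bound. If the particle stops almost surely, the bounds for $A$ and $\Pi\setminus A$ add up to $1\le1$, so both are equalities. Thus $T(\mathbf x_q)\sim\mathbb Q$.

**(b)** Since $\alpha_n\le a_{\rm out}\,ds$ for all $n$, Lemma 3.2(a) gives, for every lower semicontinuous $g\ge0$,

$$
\mathbb E\int_{\rm path}g\,dt\le\int_\Omega g,\tag{7}
$$

where the inner integral is summed over all lines that the particle follows.

Let $B_R$ be the open ball of radius $R$ about the origin. By (7) with $g=(1+\|\mathbf E\|)\mathbf 1_{B_R}$, the time spent and the length traveled in $B_R$ have finite expectation. By the proof of (a), the expected number of decisions in $B_R$ is at most $\int_{\Pi\cap B_R}m<\infty$. Almost surely, all three quantities are finite for every integer $R$.

A bounded path therefore has a last line, of finite duration and finite length. This line converges to a point, which lies on $\Pi$ because otherwise the line could be extended in $\Omega$. No further line follows, so the particle stops there.

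Finally, take $R$ so large that $B_R$ contains the support of $\mathbb P$. An unbounded path crosses the shell $R<\|\widetilde{\mathbf x}\|<R+1$, and its radial speed is $|\mathbf E\cdot\mathbf n|$. Let $g$ equal this speed in the shell and zero elsewhere. Then $\int_{\rm path}g\,dt\ge1$ on every unbounded path, and (7) gives

$$
\Pr(\text{the path is unbounded})\le\int_R^{R+1}\Phi(r)\,dr .
$$

Under (4), the right side tends to $0$. The particle stops almost surely, and part (a) gives $T(\mathbf x_q)\sim\mathbb Q$. ∎
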